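# The value of adaptive routing among N routes with Gaussian travel times, up to a factor log log N

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a traveler who chooses, edge by edge, among $N$ listed routes, observes the travel time of each traversed edge, and minimizes expected travel time. The per-edge times are jointly Gaussian with an arbitrary positive definite covariance matrix. We bound the benefit of adapting en route, from both sides, by an explicit information functional of this matrix.

If the routes have equal means, the functional determines the optimal saving within a factor $O(\log\log N)$. A filtering policy attains this guarantee, using a number of operations polynomial in $N$ and the network size. For arbitrary means, the policy does as well as the optimal policy would if all fluctuations were divided by $O(\log\log N)$, up to an additive error that is an inverse-polynomial fraction of their size.

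The factor $\log\log N$ is sharp for our functional. We also show that the integrated-information formula for Gaussian suprema, which is correct up to constants for one junction, can be off by a factor of order $K$ when routes have $K$ junctions, and by no more.

## 1 INTRODUCTION

When travel times on different road segments are correlated, the first part of a trip carries information about the remainder. A routing policy can use this information at later junctions. This paper asks how much time can be saved in this way, and how to secure the saving with a feasible amount of computation.

### 1.1 Background and motivation

Kamphuis et al. (2025) estimate the mean and covariance of per-edge travel times from probe vehicles, with the purpose of improving route selection. They compute the benefit of adaptivity exactly in a network with three edges, and explore larger networks by simulating heuristic policies. Their guarantees concern the estimates. What a given covariance matrix is worth to a traveler is left open, even when that matrix is known exactly.

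The question is difficult because choosing an edge determines both what the traveler will learn and which alternatives will remain. A dynamic program therefore carries the conditional means of all remaining routes in its state.

### 1.2 Existing literature & research gap

#### 1.2.1 Discussion of earlier papers

Routing policies go back to Hall (1986). Polychronopoulos and Tsitsiklis (1996) and Gao and Chabini (2006) treat dependence through a finite list of joint scenarios. For continuous distributions, the methods surveyed by Kamphuis et al. (2025, Section 1.2) are heuristic. Several of them solve a static problem again at each vertex, which disregards the value of later rerouting opportunities (Fu, 2001).

Among general-purpose methods, sparse sampling (Kearns et al., 2002) is insensitive to the dimension of the state, but is exponential in the number of stages. Chen and Goldberg (2018) obtain polynomial time, at fixed accuracy, for a single stopping decision.

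Sharp formulas are available when there is only one junction. With equal means, the optimal saving is then the expected maximum of a Gaussian process, which Talagrand (1987) characterized up to constants. Liu (2025), Zadik (2026), and Khribch and Chérief-Abdellatif (2026) give information-theoretic versions of this characterization, and are the closest predecessors of our work. In all of them the choice is made after all the noise has been seen. The same is true of the supremum in the sequential chaining bounds of Block et al. (2021).

#### 1.2.2 Research gap

Once observations and decisions alternate, we know of neither of the following for general Gaussian dependence:

- upper and lower bounds on the optimal saving that nearly match in every instance;
- a policy that runs in time polynomial in the number of routes and provably secures a substantial part of that saving.

Measuring complexity by the number of routes fits the common practice of working with a candidate list. The Anaheim experiment of Kamphuis et al. (2025), for instance, has 262 routes, each with at least 32 edges.

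### 1.3 Contributions

All results concern expected travel time, nondegenerate Gaussian travel times, and a listed set of $N$ routes. We assume nothing about the graph, the signs or decay of the correlations, or the condition number.

- Theorem 1 bounds the best saving for each prescribed distribution of the route. The bounds are the height and the area of one curve, the *information profile*. An explicit policy achieves at least the lower bound.
- Theorem 2 turns this into a characterization of the optimum within a factor $O(\log\log N)$. For equal means the factor multiplies the saving. For arbitrary means it multiplies the fluctuations, and there is a small additive error.
- Theorem 3 computes the policy in polynomial time. Corollary 1 allows the parameters to be estimated from probe vehicles.
- Theorem 4 shows that the factor is sharp for our functional. It also gives two networks whose profiles agree up to constants, while their optimal savings differ by a factor of order at least $\log\log N/\log\log\log N$.

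### 1.4 Probabilistic aspects

The profile is built from a directed information (Massey, 1990), of the type arising in source coding with feed-forward (Venkataramanan and Pradhan, 2007). The lower bound is an adaptive counterpart of Sudakov's minoration. Its policy is suggested by the innovations representation in filtering (Kailath, 1970) and by the formula of Duncan (1970).

The upper bound adapts the chaining of mutual information (Russo and Zou, 2020; Asadi et al., 2018) to successive decisions. In the static case, Khribch and Chérief-Abdellatif (2026) also chain along posterior means. The optimization uses the iteration of Blahut (1972) and Arimoto (1972), which Naiss and Permuter (2013) extended to directed information. The examples are based on the generalized random energy model of Derrida (1985), with its levels traversed in reverse order.

### 1.5 Organization

Section 2 gives an example and Section 3 the model. Section 4 states the main results, Section 5 examines their sharpness, and Section 6 discusses their scope. The proofs are in Appendices A–D.

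## 2 MOTIVATIONAL EXAMPLE

We start from the example of Kamphuis et al. (2025). An edge $e_1$ is followed by a choice between $e_2$ and $e_3$. Each has mean 10 and variance 1, and

$$\operatorname{Cov}(T_1,T_2)=\tfrac12,\qquad \operatorname{Cov}(T_1,T_3)=-\tfrac12,\qquad \operatorname{Cov}(T_2,T_3)=0.$$

Add an independent direct road with mean $19.99$. A rule that always follows the route of least conditional mean takes the direct road. The optimal policy takes $e_1$ and achieves $20-1/\sqrt{2\pi}\approx19.60$.

If $e_1$ is one unit faster than predicted, the forecast for $(e_1,e_2)$ drops by $1.5$ and that for $(e_1,e_3)$ by $0.5$. The saving arises because these sensitivities differ on an edge that the two routes share.

To quantify this, draw one of the two routes uniformly at random, and show an observer $Y=s\cdot(\text{its sensitivity})+Z$, with $Z$ standard normal. Theorem 1 converts what the observer learns into a saving of at least $2I(\text{route};Y)/s$. At $s=2\sqrt2$ this is about $0.35$, against an optimum of about $0.40$. The same conversion works in every network.

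## 3 NOTATION AND MODEL DESCRIPTION

### 3.1 The traffic network

Let $G$ be a multigraph with $q$ edges and with travel times $T=(T_e)$.

**Assumption 1.** $T\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite.

**Assumption 2.** The traveler must follow a member of a listed set $\mathcal R$ of $N\ge2$ simple paths from the origin to the destination.

Write $T(r)=\sum_{e\in r}T_e$ and $\mu(r)=\mathbb ET(r)$. Let $L\le q$ be the largest route length. We pad shorter routes with dummy edges, carrying independent standard normal variables that are not counted in $T(r)$. Thus $r=(r_1,\dots,r_L)$.

For any sequence, $x^t=(x_1,\dots,x_t)$. The prefixes $r^t$ form a tree, and a *junction* is a prefix with at least two continuations. For a distribution $\nu$ on $\mathcal R$, put $\nu(f)=\sum_r\nu(r)f(r)$. Norms are Euclidean, logarithms are natural, and $\phi,\Phi$ are the standard normal density and distribution function.

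### 3.2 Policies and savings

A *policy* chooses each edge $R_t$ from the travel times on $R_1,\dots,R_{t-1}$ and an independent random seed $U$, so that $R\in\mathcal R$. Let $\mathrm{OPT}(\mu,\Sigma)$ be the infimum of $\mathbb ET(R)$ over all policies.

The *innovations* along a route are

$$\xi_t(r)=\frac{\mathbb E[T_{r_t}\mid T_{r_1},\dots,T_{r_{t-1}}]-T_{r_t}}{\operatorname{sd}(T_{r_t}\mid T_{r_1},\dots,T_{r_{t-1}})}.$$

They satisfy

$$T(r)=\mu(r)-\sum_{t=1}^La_t(r)\,\xi_t(r).$$

Here $a_t(r)$ is the $t$-th column sum of the lower triangular Cholesky factor of the covariance matrix along $r$, and is zero on dummy edges. We call $a(r)\in\mathbb R^L$ the *signature* of $r$. Note that $\xi_t(r)$ depends only on $r^t$, whereas $a_t(r)$ may depend on the whole route.

Under any policy, the variables $\xi_t=\xi_t(R)$ are independent standard normals (Lemma 1). Define the best *saving* with route distribution $\nu$ by

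$$W(\nu)=\sup\{\mathbb E\langle a(R),\xi\rangle:\ \text{policies with }R\sim\nu\}.$$

Dividing $\Sigma$ by $\Lambda^2$ divides the signatures by $\Lambda$. Hence, for every $\Lambda>0$,

$$\mathrm{OPT}(\mu,\Sigma/\Lambda^2)=\inf_\nu\{\nu(\mu)-W(\nu)/\Lambda\}.\tag{1}$$

If all routes have the same mean, adaptivity reduces the expected travel time by $\Delta=\sup_\nu W(\nu)$.

Additive errors will be measured in units of

$$\tau=\max_{r\ne r'}\Big(\sum_{t:\ r^t=r'^t}\big(a_t(r)-a_t(r')\big)^2\Big)^{1/2}.$$

This is the largest standard deviation of the predicted difference between two routes at the point where they separate. In particular, $\tau\le2\max_r\operatorname{sd}T(r)$.

## 4 THE VALUE OF ADAPTIVITY

### 4.1 The information profile and the filtering policy

Fix $\nu$ and $s>0$, and consider the auxiliary experiment

$$R\sim\nu,\qquad Y_t=s\,a_t(R)+Z_t,\quad t=1,\dots,L,\tag{2}$$

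where the $Z_t$ are independent standard normals, independent of $R$. An observer sees $R_1,Y_1,R_2,Y_2,\dots$ in this order. Define

$$J_\nu(s)=\sum_{t=1}^LI(R;Y_t\mid R^t,Y^{t-1}),\qquad \Gamma_\nu(s)=\frac{2J_\nu(s)}s,\qquad A(\nu)=\int_0^\infty\Gamma_\nu(s)\,\frac{ds}s.$$

We call $\Gamma_\nu$ the *information profile* and $A(\nu)$ its *area*. By Lemma 2(a), $J_\nu(s)$ measures how much the earlier signals reveal about the next turn, summed over the junctions.

The following policy simulates experiment (2), using the observed traffic to generate the signals.

**Algorithm 1 (filtering policy with parameters $\nu,s$).** Start with weights $w=\nu$. For $t=1,\dots,L$:

1. Choose the next edge $e$ with probability $w\{r:r_t=e\}$, and condition $w$ on $\{r:r_t=e\}$.
2. Traverse $e$ and compute its innovation $\xi_t$.
3. Let $y_t$ solve $\sum_rw(r)\,\Phi(y_t-s\,a_t(r))=\Phi(\xi_t)$.
4. Multiply each $w(r)$ by $\phi(y_t-s\,a_t(r))$ and normalize.

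**Theorem 1.** *Let Assumptions 1 and 2 hold. Algorithm 1 has route distribution $\nu$ and expected travel time at most $\nu(\mu)-\Gamma_\nu(s)$. Moreover, for every $\nu$,*

$$\sup_{s>0}\Gamma_\nu(s)\ \le\ W(\nu)\ \le\ 5A(\nu).$$

### 4.2 The optimal expected travel time

Put

$$\Gamma^*=\sup_{\nu,s}\Gamma_\nu(s),\qquad B(\mu,\Sigma)=\inf_{\nu,s}\{\nu(\mu)-\Gamma_\nu(s)\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) We have*

$$\Gamma^*\ \le\ \Delta\ \le\ 5\,(5+\log\log N)\,\Gamma^*.$$

*(b) There is a universal constant $C$ such that, for every $\mu$ and $\delta\in(0,1]$, with $\Lambda=C\log\log(16N/\delta)$,*

$$\mathrm{OPT}(\mu,\Sigma)\ \le\ B(\mu,\Sigma)\ \le\ \mathrm{OPT}(\mu,\Sigma/\Lambda^2)+\delta\tau.$$

**Remark 1.** Neither factor depends on the route length. Taking $\delta$ to be any fixed negative power of $N$ keeps $\Lambda=O(\log\log N)$. The proofs do not use that $\mu(r)$ is additive over edges, so one may add any deterministic route penalty, for example for variability or estimation uncertainty.

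We count operations in a model where real arithmetic, comparisons, rounding, square roots, $\exp$, $\log$, $\Phi$, $\Phi^{-1}$ and uniform random numbers have unit cost.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta,\Lambda$ be as in Theorem 2(b). Given $\mu$, $\Sigma$ and $\mathcal R$, one can compute and execute, in a number of operations polynomial in $N$, $q$ and $1/\delta$, a randomized policy with*

$$\mathbb ET(R)\ \le\ B(\mu,\Sigma)+\delta\tau\ \le\ \mathrm{OPT}(\mu,\Sigma/\Lambda^2)+2\delta\tau.$$

*If the routes have equal means and $\delta=1/12$, its saving is at least $\Delta/(10(5+\log\log N))$.*

### 4.3 Estimated parameters

Only covariances between edges of a common route enter the policy. Estimates of these therefore suffice.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $G,\mathcal R,\mu,\Sigma,\delta$ and $c>0$. Suppose that $n$ independent probe vehicles follow prescribed paths. Suppose also that each edge of a listed route, and each pair of edges on a common listed route, is crossed by at least $cn$ of them.*

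*Run the policy of Theorem 3 with the estimators (7) and (8) of Kamphuis et al. (2025), taking any fixed route if an estimated route covariance matrix is not positive definite. On a new, independent trip,*

$$\mathbb ET(R)\le\mathrm{OPT}(\mu,\Sigma/\Lambda^2)+2\delta\tau+O(n^{-1/2}),$$

*where the implied constant depends on the fixed quantities.*

## 5 SHARPNESS

For one junction, Khribch and Chérief-Abdellatif (2026, Corollary 2) show, in our notation, that $A(\nu)/4\le W(\nu)\le A(\nu)/\sqrt2$. Their lower bound can be applied separately between successive junctions.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If every route has at most $K$ junctions, then*

$$\frac{A(\nu)}{4K}\le W(\nu)\le5A(\nu).$$

One might expect that the factor $K$ can be removed, which would give a majorizing measure theorem for adaptive routing. It cannot.

**Theorem 4.** *There is a universal $c>0$ for which the following hold. All networks below satisfy Assumptions 1 and 2 and have equal route means.*

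*(a) For arbitrarily large $N$, there is a network with $\Delta\ge c\,\Gamma^*\log\log N>0$.*

*(b) For every $K\ge2$, there are two networks with $K$ junctions on every route and the same number $N$ of routes, where $\log\log N$ is of order $K\log K$, such that:*

- *the functions $s\mapsto\sup_\nu\Gamma_\nu(s)$ of the two networks agree within a factor 256;*
- *in both, the uniform distribution has area at least $K/32$;*
- *$\Delta\ge cK$ in the first network, while $\Delta\le1/c$ in the second.*

**Remark 2.** In part (b), $K$ is of order $\log\log N/\log\log\log N$. Upper and lower bounds on $\Delta$ that use only the order of magnitude of $\sup_\nu\Gamma_\nu$ must therefore differ by at least this order. Among such bounds, Theorem 2(a) is optimal up to a triple logarithm.

**Remark 3.** The second network offers a saving of constant size at each of $K$ scales. Collecting one of them forces the traveler essentially to settle all later turns, which forfeits the later savings. This conflict cannot arise when there is only one decision.

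## 6 DISCUSSION

We have shown that one information functional determines, up to a doubly logarithmic factor, the value of adapting to Gaussian spatial dependence. The same functional supplies a policy. Corollary 1 turns the estimation guarantee of Kamphuis et al. (2025) into a guarantee on travel time.

The results have several limits. The running time is polynomial in $N$, which may be exponential in the network size if all paths are listed. The constants, especially that of Theorem 2(b), are too large for numerical use, although the guarantee $\nu(\mu)-\Gamma_\nu(s)$ of Theorem 1 can be evaluated directly. We do not treat the on-time arrival probability. Finally, Theorem 4 restricts formulas based on the profile, and leaves open whether another polynomial-time policy achieves a constant factor.

## APPENDIX A. PRELIMINARIES

We use the chain rule, data processing, Fano's inequality, and the standard bounds

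$$I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q),\qquad \mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g,\tag{A1}$$

valid for any reference law $Q$. We also use the identity of Guo et al. (2005). If $X$ is a bounded real random variable and $Z$ an independent standard normal, then

$$I(X;sX+Z)=\int_0^su\,\mathrm{mmse}(u)\,du,\tag{A2}$$

where $\mathrm{mmse}(u)=\mathbb E\operatorname{Var}(X\mid uX+Z)$ is nonincreasing.

**Lemma 1.** *Under any policy, $R^t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(U,\xi^{t-1})$, and $\xi_t$ is standard normal and independent of $\mathcal F_{t-1}$. Conversely, every rule that selects a feasible $R_t$ from $(U,\xi^{t-1})$ is a policy.*

*Proof.* Along a given prefix, travel times and innovations determine each other. Induction on $t$ gives the measurability claim and the converse.

Fix a prefix $v$ of length $t$. The event $\{R^t=v\}$, and $\xi^{t-1}$ on this event, are functions of $U,T_{v_1},\dots,T_{v_{t-1}}$. These variables are jointly independent of the standard normal $\xi_t(v)$. Summing over $v$ completes the proof. ∎

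A *labeling* is a family $b(r)\in\mathbb R^L$, $r\in\mathcal R$, in which $b_t(r)$ depends only on $r^t$. In experiment (2), write

$$D_\nu(s)=\sum_t\mathbb E\operatorname{Var}(a_t(R)\mid R^t,Y^t).$$

**Lemma 2.**

*(a) $J_\nu(s)=\sum_tI(R_t;Y^{t-1}\mid R^{t-1})\le\log N$.*

*(b) For every labeling $b$, the $t$-th term in the definition of $J_\nu(s)$ is at most $\frac{s^2}2\mathbb E(a_t(R)-b_t(R))^2$.*

*(c) $D_\nu(s)\le2J_\nu(s)/s^2$.*

*(d) $J_\nu(s)$ is nondecreasing in $s$, and $J_\nu(s)/s^2$ is nonincreasing.*

*(e) Let $\Theta$ be a finite-valued variable jointly distributed with $R\sim\nu$, and let $\nu_i$ be the law of $R$ given $\Theta=i$. Then*

$$J_\nu(s)\le\sum_i\mathbb P(\Theta=i)J_{\nu_i}(s)+I(\Theta;R).$$

*Proof.* (a) Expand $H(R)=I(R;R_1,Y_1,\dots,R_L,Y_L)$ by the chain rule. This gives

$$H(R)=\sum_tH(R_t\mid R^{t-1},Y^{t-1})+J_\nu(s).$$

Compare with $H(R)=\sum_tH(R_t\mid R^{t-1})\le\log N$.

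(b) Apply the first bound in (A1) conditionally on $(R^t,Y^{t-1})$, with $Q=\mathcal N(s\,b_t(R),1)$.

(c) By (A2), $I(X;sX+Z)\ge\frac{s^2}2\mathrm{mmse}(s)$. Apply this to $X=a_t(R)$, conditionally on $(R^t,Y^{t-1})$.

(d) For $u<s$, realize the signal $\tilde Y$ at level $u$ by adding independent noise to each coordinate of $(u/s)Y$. Part (a) and data processing give $J_\nu(u)\le J_\nu(s)$. Furthermore,

$$I(R;Y_t\mid R^t,Y^{t-1})\le I(R;Y_t\mid R^t,\tilde Y^{t-1})\le\frac{s^2}{u^2}I(R;\tilde Y_t\mid R^t,\tilde Y^{t-1}).$$

For the first inequality, each side is a conditional differential entropy of $Y_t$ minus that of $Z_t$, and degrading the conditioning increases this entropy. The second follows from (A2).

(e) Take $Z$ independent of $(R,\Theta)$. The $t$-th term of $J_\nu(s)$ equals

$$I(R;Y_t\mid\Theta,R^t,Y^{t-1})+I(\Theta;Y_t\mid R^t,Y^{t-1}).$$

The first terms sum to $\sum_i\mathbb P(\Theta=i)J_{\nu_i}(s)$. The second terms sum to at most $I(\Theta;R,Y)=I(\Theta;R)$. ∎

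For each prefix $v$ of length $t$, fix a route $r_v$ through it and give $v$ the label $a_t(r_v)$. This labeling satisfies $\|a(r)-b(r)\|^2\le N\tau^2$. Hence

$$\Gamma_\nu(s)\le\min\{sN\tau^2,\ 2\log N/s\}.\tag{A3}$$

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal R$ be nonempty. Suppose that $\Gamma_\nu(s)\le\gamma$ for all $s$ and all $\nu$ supported on $\mathcal A$. Then there is a labeling with $\|a(r)-b(r)\|\le3\gamma$ for all $r\in\mathcal A$.*

*Proof.* Labelings may be restricted to a compact box. By the minimax theorem,

$$\rho^2:=\min_b\max_{r\in\mathcal A}\|a(r)-b(r)\|^2=\max_{\nu\text{ on }\mathcal A}\sum_t\mathbb E_\nu\operatorname{Var}(a_t(R)\mid R^t).$$

Assume $\rho>0$ and take a maximizing $\nu$. A labeling agrees on common prefixes. Thus, if $r,r'\in\mathcal A$ share their first $t$ edges, the first $t$ coordinates of their signatures are at distance at most $2\rho$.

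Condition on $R^t=v$. Let $w$ be the conditional law of $R$, let $g_r$ be the density of $Y^t$ given $R=r$, and put $g=\sum_rw(r)g_r$. The expected posterior variance of $a_t(R)$ is

$$\frac12\sum_{r,r'}w(r)w(r')\big(a_t(r)-a_t(r')\big)^2\int\frac{g_rg_{r'}}g.$$

By Cauchy–Schwarz and a Gaussian integral,

$$\int\frac{g_rg_{r'}}g\ge\Big(\int\sqrt{g_rg_{r'}}\Big)^2\ge e^{-s^2\rho^2}.$$

Averaging over $v$ and summing over $t$ gives $D_\nu(s)\ge e^{-s^2\rho^2}\rho^2$. At $s=1/\rho$, Lemma 2(c) yields $\gamma\ge sD_\nu(s)\ge\rho/e$. ∎

**Lemma 4.** *Let $X$ take finitely many real values, and let $Y=X+Z$ with $Z$ an independent standard normal. Let $F$ be the distribution function of $Y$, and put $\psi=F^{-1}\circ\Phi$ and $\hat x(y)=\mathbb E[X\mid Y=y]$. For standard normal $\xi$,*

$$\mathbb E\big[\xi\,\hat x(\psi(\xi))\big]\ge2I(X;Y).$$

*Proof.* Let $f=F'$, so that $\psi'=\phi/(f\circ\psi)$. The function $h=\phi\circ\Phi^{-1}$ is concave, because $h'=-\Phi^{-1}$. Hence

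$$f(y)=\mathbb E\,h(\Phi(y-X))\le h(F(y)),$$

which gives $\psi'\ge1$. Also, $\psi(x)-x$ lies between the smallest and largest values of $X$, so the boundary terms below vanish.

We have $\hat x(y)=y+f'(y)/f(y)$, and $\psi(\xi)$ has density $f$. Integrating by parts,

$$\mathbb E\big[\xi\,\hat x(\psi(\xi))\big]=\mathbb E[\xi\psi(\xi)]+\int\psi^{-1}(y)f'(y)\,dy=\mathbb E\Big[\psi'(\xi)-\frac1{\psi'(\xi)}\Big].$$

Now use $u-1/u\ge2\log u$ for $u\ge1$, together with

$$\mathbb E\log\psi'(\xi)=\mathbb E\log\phi(Z)-\mathbb E\log f(Y)=I(X;Y).\qquad∎$$

## APPENDIX B. PROOFS OF THE MAIN RESULTS

Throughout, $f_t(\cdot\mid r^t,y^{t-1})$ is the conditional density of $Y_t$ given $(R^t,Y^{t-1})$ in experiment (2).

### Proof of Theorem 1

*The policy.* Condition on everything that has happened up to and including step 1 of round $t$, and let $w$ be the current weights. Since $\xi_t$ is standard normal, $y_t$ has density

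$$\sum_rw(r)\,\phi(\,\cdot-s\,a_t(r)).$$

Step 4 therefore preserves the conditional expectation of each weight, and so does step 1. The weights thus form a martingale, which ends at the point mass at $R$. Consequently, at every moment they are the conditional law of $R$ given all that has happened. In particular, $R\sim\nu$.

Steps 1 and 4 are the Bayes updates of experiment (2). By induction, $(R_1,y_1,\dots,R_L,y_L)$ has the law of that experiment.

Let $\hat a_t(y_t)$ be the mean of $a_t$ under the weights after step 4. Then $\mathbb E[a_t(R)\xi_t]=\mathbb E[\hat a_t(y_t)\xi_t]$. Apply Lemma 4 conditionally, with $X$ distributed as $s\,a_t$ under $w$, to get

$$\mathbb E[a_t(R)\xi_t]\ge\frac2sI(R;Y_t\mid R^t,Y^{t-1}).$$

Summing over $t$ proves the claim about Algorithm 1, and with it the lower bound on $W(\nu)$.

*The upper bound.* Fix any policy with $R\sim\nu$, and drop the subscript $\nu$. Given $(U,\xi)$, generate signals $Y$ and $Y'$ as in (2), at levels $s$ and $2s$, with fresh independent noises. Call the joint law $P$.

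Under a second law $Q$, let $(U,\xi)$ have the same distribution, and give $(Y,Y')$ the conditional density

$$\prod_tf_t(y_t\mid R^t,y^{t-1})\,f'_t(y'_t\mid R^t,y'^{\,t-1}),$$

where $f'_t$ denotes the predictive density at level $2s$. Then $\mathrm{KL}(P\|Q)=J(s)+J(2s)$.

Under $Q$, the conditional law of $(Y^t,Y'^t)$ given $(U,\xi)$ depends only on $R^t$, which is $\mathcal F_{t-1}$-measurable. Hence $\xi_t$ is standard normal and independent of $(\mathcal F_{t-1},Y^t,Y'^t)$ under $Q$.

Let each $c_t$ be a bounded function of $(R^t,Y^t,Y'^t)$. Successive conditioning gives, for every $\lambda>0$,

$$\mathbb E_Q\exp\big(\lambda\langle c,\xi\rangle-\tfrac12\lambda^2\|c\|^2\big)=1.$$

Using (A1) and optimizing over $\lambda$,

$$\mathbb E_P\langle c,\xi\rangle\le\sqrt{2\,(J(s)+J(2s))\;\mathbb E_P\|c\|^2}.\tag{B1}$$

Let $b^{(s)}_t=\mathbb E[a_t(R)\mid R^t,Y^t]$, define $b^{(2s)}$ from $Y'$ in the same way, and put $F(s)=\mathbb E_P\langle b^{(s)},\xi\rangle$. By Lemma 2(c) and Cauchy–Schwarz,

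$$\mathbb E\|b^{(2s)}-b^{(s)}\|^2\le\frac2{s^2}\Big(\sqrt{J(s)}+\tfrac12\sqrt{J(2s)}\Big)^2\le\frac5{2s^2}\big(J(s)+J(2s)\big).$$

So (B1) gives

$$F(2s)-F(s)\le\sqrt5\,\big(\tfrac12\Gamma(s)+\Gamma(2s)\big).$$

As $s\to0$, (B1) with $c=\pm b^{(s)}$ and (A3) show that $F(s)\to0$. As $s\to\infty$, we have $D(s)\le2\log N/s^2\to0$, so $F(s)\to\mathbb E\langle a(R),\xi\rangle$. Telescoping yields, for every $s>0$,

$$\mathbb E\langle a(R),\xi\rangle\le\frac{3\sqrt5}2\sum_{k\in\mathbb Z}\Gamma(2^ks).$$

Integrate against $ds/s$ over $[1,2]$, and note that $3\sqrt5/(2\log2)<5$. ∎

If $\tau=0$, then (A3) and Theorem 1 give $\Gamma_\nu\equiv0$ and $W\equiv0$, and Theorems 2 and 3 are immediate. In proving them we may therefore choose the time unit so that $\tau=1$. Since $2\log N\le N$, (A3) then gives

$$\Gamma_\nu(s)\le N\min\{s,1/s\}.\tag{B2}$$

### Proof of Theorem 2(a)

The lower bound follows from Theorem 1. Lemma 3 gives a labeling with $\|a(r)-b(r)\|\le3\Gamma^*$ for every route. In particular,

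$$\tau\le6\Gamma^*.\tag{B3}$$

By Lemma 2(a) and (b),

$$\Gamma_\nu(s)\le\min\{9s(\Gamma^*)^2,\ \Gamma^*,\ 2\log N/s\}.$$

Integrating,

$$A(\nu)\le\big(2+\log(18\log N)\big)\Gamma^*\le(5+\log\log N)\,\Gamma^*.$$

Theorem 1 completes the proof. ∎

### Proof of Theorem 2(b)

The first inequality follows from Theorem 1. For the second, put

$$m(r)=\mu(r)-B(\mu,\Sigma)+\delta,\qquad M=16N/\delta,\qquad\ell=\log M.$$

The definition of $B$ gives $m\ge\delta$ and

$$\Gamma_\nu(s)\le\nu(m)\quad\text{for all }\nu\text{ and }s.\tag{B4}$$

We will show that

$$A(\nu)\le(586+3\log\ell)\,\nu(m)\quad\text{for all }\nu.\tag{B5}$$

Since $\log\ell>1$, Theorem 1 then gives $W(\nu)\le\Lambda\nu(m)$ for a universal $C$. Thus $\nu(\mu)-W(\nu)/\Lambda\ge B(\mu,\Sigma)-\delta$, and (1) finishes the proof.

*Step 1: there is a labeling with $\|a(r)-b(r)\|\le24\,m(r)$ for all $r$.*

For integers $j$, let $\mathcal A_j=\{r:m(r)\le2^j\}$, and let $j_0$ be the first index for which this set is nonempty. By (B4) and Lemma 3, for each $j\ge j_0$ there is a labeling $b^j$ with $\|a(r)-b^j(r)\|\le3\cdot2^j$ on $\mathcal A_j$.

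For a prefix $v$, let $j(v)$ be the least $j$ such that some route of $\mathcal A_j$ begins with $v$. Define $b$ by giving $v$ its label from $b^{j(v)}$.

Fix $r$, and let $j$ be the least index with $r\in\mathcal A_j$, so that $2^j<2m(r)$. Then

$$b_t(r)-b^j_t(r)=\sum_{j_0\le i<j}\big(b^i_t(r)-b^{i+1}_t(r)\big)\mathbf 1\{j(r^t)\le i\}.$$

For fixed $i$, the times with $j(r^t)\le i$ form an initial segment, possibly empty, that $r$ shares with some $r'\in\mathcal A_i$. The $i$-th summand, as a vector in $t$, therefore has norm at most

$$\|b^i(r')-b^{i+1}(r')\|\le9\cdot2^i.$$

Hence $\|a(r)-b(r)\|\le12\cdot2^j\le24\,m(r)$.

*Step 2: a bound at one scale.*

Fix $\nu$ and $s$. Call a route *low* if $s\,m(r)<1$, *high* if $s\,m(r)>\ell$, and *middle* otherwise. Given $R\sim\nu$, set $\Theta=3$ if $R$ is high and $\Theta=2$ if $R$ is middle. If $R$ is low, set $\Theta=2$ with probability $\alpha=1/\ell$ and $\Theta=1$ otherwise. This randomization keeps $I(\Theta;R)$ small even when middle routes are rare.

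Put $\beta=M^{-2}$. Applying (A1) with the reference law $\big((1-\alpha)(1-\beta),\ \alpha(1-\beta),\ \beta\big)$ for $\Theta$ gives

$$I(\Theta;R)\le2\beta+\mathbb P(\text{middle})\log\ell+2\ell\,\mathbb P(\text{high}).$$

Now use Lemma 2(e). Bound $J_{\nu_1}$ by Step 1 and Lemma 2(b), bound $J_{\nu_2}$ by (B4), and bound $J_{\nu_3}$ by $\log N\le\ell$. With $m=m(R)$, the result is

$$\Gamma_\nu(s)\le576\,\mathbb E[sm^2;\text{low}]+\mathbb E\Big[m+\frac{2\log\ell}s;\text{middle}\Big]+\mathbb E\Big[\frac{6\ell}s;\text{high}\Big]+\frac{\nu(m)}\ell+\frac4{sM^2}.$$

*Step 3: integration over scales.*

Integrate the last display against $ds/s$ over $[1/M,M]$, substituting $x=sm$ inside the expectations. The five terms contribute at most

$$576\,\nu(m),\qquad3\,\nu(m)\log\ell,\qquad6\,\nu(m),\qquad2\,\nu(m),\qquad4/M\le\nu(m).$$

By (B2), the scales outside $[1/M,M]$ contribute at most $2N/M\le\delta\le\nu(m)$. This proves (B5). ∎

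## APPENDIX C. COMPUTATION AND ESTIMATION

### Proof of Theorem 3

Again take $\tau=1$ and $M=16N/\delta$. The signatures are obtained from $N$ Cholesky factorizations.

*Choice of $s$.* Use a geometric grid of ratio $1+1/M$, starting at $1/M$ and ending at its first point above $M$. It has $O(M\log M)$ points, all at most $2M$. By (B2) and the monotonicity of $J_\nu$, restricting $s$ to this grid increases $B$ by at most $N/M=\delta/16$.

*Choice of $\nu$.* Fix a grid point $s$, and put $\Psi(\nu)=\Gamma_\nu(s)-\nu(\mu)$. For $\nu$ of full support, with predictive densities $f^\nu_t$, define

$$d_\nu(r)=\frac2s\,\mathbb E\Big[\sum_t\log\frac{\phi(Y_t-s\,a_t(r))}{f^\nu_t(Y_t\mid r^t,Y^{t-1})}\ \Big|\ R=r\Big].$$

For every $\nu'$,

$$0\le\nu'(d_\nu)-\Gamma_{\nu'}(s)=\frac2s\sum_t\mathbb E_{\nu'}\mathrm{KL}(f^{\nu'}_t\|f^\nu_t)\le\frac2s\mathrm{KL}(\nu'\|\nu).\tag{C1}$$

The last inequality is the chain rule for the two laws of $(R_1,Y_1,\dots,R_L,Y_L)$, whose relative entropy is $\mathrm{KL}(\nu'\|\nu)$.

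Start from the uniform distribution $\nu_0$, and perform $\lceil M^2\rceil$ updates

$$\nu_{k+1}(r)=\nu_k(r)\exp\big\{\tfrac s2\big(\hat d_k(r)-\mu(r)-z_k\big)\big\}.$$

Here $\hat d_k$ is a Monte Carlo estimate of $d_{\nu_k}$, and $z_k$ normalizes. Let $\varepsilon$ be the largest estimation error over all routes, iterations and grid points. By the upper bound in (C1),

$$z_k=\nu_{k+1}(\hat d_k-\mu)-\tfrac2s\mathrm{KL}(\nu_{k+1}\|\nu_k)\le\Psi(\nu_{k+1})+\varepsilon.$$

By the lower bound in (C1), every $\nu$ satisfies

$$\frac2s\,\nu\Big(\log\frac{\nu_{k+1}}{\nu_k}\Big)\ge\Psi(\nu)-\varepsilon-z_k.$$

The left sides sum over $k$ to at most $2\log N/s\le NM$. Hence

$$\max_kz_k\ge\sup_\nu\Psi(\nu)-\varepsilon-\delta/16.$$

Return the pair $(\nu_{k+1},s)$ with the largest $z_k$ over the whole grid. It satisfies

$$\nu_{k+1}(\mu)-\Gamma_{\nu_{k+1}}(s)\le B(\mu,\Sigma)+\delta/8+2\varepsilon.$$

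Routes that share the prefix $r^t$ have values of $a_t$ within 1 of each other. One sample for $d_\nu(r)$ is therefore bounded in absolute value by $\sum_t(2|Z_t|+s)$, and has second moment at most $L^2(2+2M)^2$. There are polynomially many estimates, and $\mathbb E\varepsilon^2$ is at most the sum of their mean squared errors. Polynomially many fresh samples per estimate thus give $\mathbb E\varepsilon\le\delta/4$.

*Execution.* The root in step 3 of Algorithm 1 lies between $\xi_t+s\min a_t$ and $\xi_t+s\max a_t$, with the extrema taken over the support of $w$. Use bisection to find the cell of the grid $\eta\mathbb Z$ containing it, where $\eta=\delta/(8ML)$. Then draw $y_t$ from the predictive density conditioned on that cell, which is a finite mixture of truncated normals.

Given the past, $y_t$ still has exactly the predictive density, so the martingale argument in the proof of Theorem 1 is unchanged. The derivative of $\hat a_t$ is $s$ times a posterior variance of $a_t$, and is at most $s$. The expected saving thus decreases by at most $Ls\eta\le\delta/4$.

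The errors total less than $\delta$. This proves the first inequality, with the preprocessing randomness included in the seed. The second is Theorem 2(b). For equal means and $\delta=1/12$, (B3) shows that the saving is at least $\Gamma^*/2$, and Theorem 2(a) gives the last claim. ∎

### Proof of Corollary 1

Let $\theta$ collect the mean vectors and covariance matrices along the listed routes. Under our coverage condition, Theorem 1 and Remark 4 of Kamphuis et al. (2025), applied to each route, give $\mathbb E\|\hat\theta-\theta\|^2=O(1/n)$.

The estimated blocks agree on shared edges. If they are positive definite, they are the route marginals of a nondegenerate Gaussian law on the prefix tree: generate each edge from its conditional law given its predecessors. Theorem 3 therefore applies to $\hat\theta$.

The expected travel time of any policy has the form

$$\sum_r\int\pi(r\mid x)\,(\mathbf 1^\top x)\,p_{\theta,r}(x)\,dx.$$

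Here $\pi(r\mid x)\in[0,1]$ is the probability of following $r$ when its edge times are $x$, and $p_{\theta,r}$ is their Gaussian density. On a small ball around $\theta$, this expression is Lipschitz in the parameter, uniformly over policies. The same argument shows that $\mathrm{OPT}(\mu,\Sigma/\Lambda^2)$ is Lipschitz there, and so is $\tau$ by its definition.

When $\hat\theta$ lies in this ball, the guarantee of Theorem 3 thus transfers to $\theta$ with error $O(\|\hat\theta-\theta\|)$. The complementary event has probability $O(1/n)$, and every policy has expected travel time at most $\sum_e\mathbb E|T_e|$. Taking expectations completes the proof. ∎

## APPENDIX D. SHARPNESS

### Proof of Proposition 1

The upper bound is Theorem 1. For the lower bound we use Corollary 2 of Khribch and Chérief-Abdellatif (2026): for a square-integrable random vector $X$,

$$\sup\mathbb E\langle X,\xi\rangle\ge\frac12\int_0^\infty I(X;sX+Z)\,\frac{ds}{s^2},\tag{D1}$$

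where the supremum is over couplings of $X$ with a standard normal vector $\xi$, and $Z$ is an independent standard normal vector.

Cut the prefix tree into maximal unbranched segments. The *generation* of a segment is the number of junctions before it. For a segment $\sigma$, let $p_\sigma$ be its probability under $\nu$. If $p_\sigma>0$, let $X_\sigma$ be the restriction of $a(R)$ to $\sigma$, given that $R$ uses $\sigma$.

By the chain rule, and by dropping the conditioning on earlier signals as in Lemma 2(d), the segment contributes at most $p_\sigma I(X_\sigma;sX_\sigma+Z)$ to $J_\nu(s)$. Segments of generation $K$ belong to a single route and contribute nothing.

For $0\le j<K$, consider the following policy. Draw a route from $\nu$ and follow it. If it reaches a segment $\sigma$ of generation $j$, observe the innovations on $\sigma$. Then redraw the route from $\nu$ conditioned on using $\sigma$, optimally coupled with these innovations, and follow the new route.

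The final route has law $\nu$, and the edges outside $\sigma$ contribute zero expected saving. By (D1), generation $j$ therefore contributes at most $2W(\nu)$ to

$$\int_0^\infty J_\nu(s)\,\frac{ds}{s^2}=\frac{A(\nu)}2.$$

Summing over $j$ gives $A(\nu)\le4K\,W(\nu)$. ∎

### Proof of Theorem 4

*Realizing given signatures.* Take a rooted tree with all leaves at depth $L-1$, and arbitrary numbers $a_t(r)$ for $t<L$. Join each leaf to a common destination by a last edge. Let $\zeta_e$ be independent standard normals. Give each tree edge the time $1-\zeta_e$, and give the last edge of route $r$ the time

$$1-\sum_{t<L}\big(a_t(r)-1\big)\zeta_{r_t}-\zeta_{r_L}.$$

The covariance matrix is positive definite, and all routes have mean $L$. The signatures are the prescribed ones, followed by $a_L=1$, which affects neither $W$ nor $J$.

*The networks.* Let $N_1,\dots,N_K\ge16$ be integers such that $h_k=\log N_k$ satisfies $h_{k+1}\le h_k/2$. Routes are indexed by $u=(u_1,\dots,u_K)$ with $1\le u_k\le N_k$. Write $u_{\ge k}=(u_k,\dots,u_K)$; it takes at most $e^{2h_k}$ values. There are two building blocks.

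- *Junction $k$* has $N_k$ outgoing edges and selects $u_k$. All signatures vanish on these edges.
- *Stretch $k$* is an unbranched road with one edge for each possible value of $u_{\ge k}$. Route $u$ has signature $h_k^{-1/2}$ on the edge indexed by its own $u_{\ge k}$, and zero on the others.

In Network I, all stretches come first, followed by junctions $1,\dots,K$. In Network II the order is stretch 1, junction 1, stretch 2, junction 2, and so on. Each branch has its own copy of what follows it.

Let $g^k$ be the vector of innovations observed on stretch $k$. By Lemma 1, it is standard normal and independent of everything before that stretch. In both networks, the expected saving is the expectation of

$$\sum_{k=1}^Kh_k^{-1/2}\,g^k(u_{\ge k}).\tag{D2}$$

*The profiles.* Put $p(s)=\max_k\min\{s/h_k,h_k/s\}$. We claim that, in both networks,

$$p(s)/16\le\Gamma_{\mathrm{unif}}(s)\le\sup_\nu\Gamma_\nu(s)\le16\,p(s).\tag{D3}$$

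Stretch $k$ contributes at most $s^2/(2h_k)$ to $J_\nu(s)$, by Lemma 2(b). Its signals depend on the route only through $u_{\ge k}$, so by the chain rule it also contributes at most $H(u_{\ge k})\le2h_k$. Summing two geometric series,

$$\Gamma_\nu(s)\le4\sum_k\min\{s/h_k,h_k/s\}\le16\,p(s).$$

For the lower bound, take $\nu$ uniform and $s=4h_k$. The position of the largest signal on stretch $k$ identifies $u_{\ge k}$, except with probability at most $e^{2h_k}e^{-4h_k}\le1/256$. In both networks this stretch precedes junction $k$. Lemma 2(a) and Fano's inequality give

$$J_{\mathrm{unif}}(4h_k)\ge h_k-\log2-h_k/256\ge h_k/2.$$

By Lemma 2(d), $\Gamma_{\mathrm{unif}}(s)$ is at least $h_k/s$ for $s\ge4h_k$, and at least $s/(16h_k)$ for $s\le4h_k$. This proves (D3). Integrating over the disjoint intervals $(h_k,2h_k)$ gives $A(\mathrm{unif})\ge K/32$.

*The saving in Network I.* The traveler sees all the $g^k$ before deciding. Choose $u_K$ to maximize $g^K$, then $u_{K-1}$ to maximize $g^{K-1}(\cdot,u_K)$, and so on. The maximum of $N_k$ independent standard normals has expectation at least $c\sqrt{h_k}$. Hence $\Delta\ge cK$.

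For part (a), take $N_k=16^{2^{K-k}}$. Then $K$ is of order $\log\log N$, and $1/16\le\Gamma^*\le16$ by (D3).

*The saving in Network II.* For part (b), take

$$h_k=K^{2(K-k)+4}\log2.$$

Then $\log\log N$ is of order $K\log K$, and $\sum_{j>k}h_j\le2h_k/K^2$. It remains to bound the expectation of (D2) by a constant, for any policy. We use that the maximum of zero and $n$ centered Gaussians of variance at most $v$ has expectation at most $\sqrt{2v\log(n+1)}$.

For $k<K$, once $u_k$ has been chosen, let $S_k$ consist of the $K^2$ continuations $x$ with the largest values of $g^k(u_k,x)$. Let $\kappa$ be the first $k<K$ for which the continuation eventually followed belongs to $S_k$. Put $\kappa=K$ if there is none. The following bounds on the terms of (D2) are pathwise, so $\kappa$ need not be a stopping time.

*Terms with $k<\kappa$.* Let $\theta_k$ be the largest average of $g^k(i,x)$ over $x\in S$, among all $i$ and all sets $S$ of $K^2$ continuations. Then $g^k(u_{\ge k})\le\theta_k$. There are at most $e^{3h_k}$ such averages, each of variance $K^{-2}$, so $\mathbb E\theta_k^+\le3\sqrt{h_k}/K$. These terms contribute at most 3 in total.

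*The term $k=\kappa$.* It is at most $\max_{k,x}h_k^{-1/2}g^k(x)$. For $y\ge3$, this maximum exceeds $y$ with probability at most

$$\sum_ke^{2h_k-y^2h_k/2}\le\sum_ke^{-y^2h_k/4}\le2e^{-y^2/4}.$$

Its expectation is therefore bounded by a universal constant.

*Terms with $k>\kappa$.* Here $u_{\ge k}$ is the tail of a member of one of $S_1,\dots,S_{k-1}$. These tails form a set of at most $K^3$ indices, determined before stretch $k$ is entered. The positive part of the maximum of $g^k$ over this set has expectation at most $\sqrt{2\log(K^3+1)}$. Since $h_k^{-1/2}\le2/K^2$, these terms contribute at most $2\sqrt{2\log(K^3+1)}/K$ in total.

All three contributions are bounded uniformly in $K$. Thus $\Delta$ is bounded by a universal constant in Network II, which completes the proof. ∎
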